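\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{example}[lemma]{Example}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\title{A Spanning Tree Threshold for Price Impact Fees\\ in Networks of Constant Function Market Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study fee competition in a network of balanced constant product pools through which uninformed trades are routed optimally. Each pool chooses a price impact fee, whose rate grows with the amount swapped. If trade sizes have a finite mean and the pair of every pool is traded with positive probability, a pure Nash equilibrium exists if and only if the network has no bridge.

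A stronger condition decides whether competition can keep fees low. In the limit of small trades, a pure equilibrium exists if and only if the network still contains two edge-disjoint spanning trees after any one pool is removed. It is then unique and independent of the order flow, and for small positive trade sizes there is an exact equilibrium close to it. In contrast, if two tokens share no subnetwork with two edge-disjoint spanning trees, a trade of maximal size between them loses a constant fraction of its value in every equilibrium, however small that size is. In the small-trade limit, we also find the threshold for multi-token pools with matrix-valued fees and, under scale-free order flow, the threshold for impact fees to withstand local changes in the shape of the fee schedule.
\end{abstract}

\section{Introduction}
The liquidity pools of constant function market makers (CFMMs) form a network whose vertices are tokens. A router can spread one swap over many paths of this network. A pool therefore competes with every path between its two tokens, and it also depends on the pools that come before and after it on a route. Do fees settle at an equilibrium in such a market? And how many pools does it take before competition keeps them low?

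Fritsch and Wattenhofer \cite{FW} introduced the fee game for one pair of tokens. For constant product pools, percentage fees and a single trade size, they showed that there is a pure Nash equilibrium and no race to the bottom. They pointed out that existence becomes unclear once trades have different sizes. A network adds a second difficulty, since each pool serves trades between many pairs.

We keep their assumptions of balanced pools, uninformed trades and optimal routing, and allow any network. We change the form of the fee. In place of a fixed percentage, a pool chooses a \emph{price impact fee}, which for small swaps is a fixed multiple of the slippage. Such fees are used by THORChain and can be implemented with programmable fee hooks. Our results are about these fees and do not settle the existence question for percentage fees. Throughout, we assume that the two tokens of each pool are traded against each other with positive probability.

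Our first result is that a pure equilibrium exists on every network without a bridge, for every distribution of trades with finite mean size (Theorem~\ref{thm:exist}). No approximation of the trade function is involved, and the shape of the distribution plays no role.

Our main results concern the level of the fees when trades are small relative to the pools. Call a network \emph{competitive} if it contains two edge-disjoint spanning trees after the removal of any one pool. In the small-trade limit, a pure equilibrium exists exactly on the competitive networks, whatever the pool sizes (Theorem~\ref{thm:limit}). It is unique, best responses converge to it, and it can be computed from the reserves without any trade data. Every pool charges more than its slippage, so there is again no race to the bottom.

Below the threshold there is a race to the top (Theorem~\ref{thm:threshold}). Suppose that the network has no bridge and that all trades have size at most $\eps$. Without fees, a trade of size $\eps$ loses a fraction of order $\eps$. This order can be attained in equilibrium exactly for the pairs of tokens that lie in a common competitive subnetwork. If a pair lies in no subnetwork with two edge-disjoint spanning trees, the fraction stays above a positive constant as $\eps\to0$, in all pure and mixed equilibria. This can happen even when every pair of tokens is joined by three disjoint routes.

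Two further results, both in the small-trade limit, show that the threshold extends beyond our basic model. Under scale-free order flow with tail exponent $\alpha>1$, some profile of impact fees withstands all local changes of the fee schedule exactly when more than $\alpha/(\alpha-1)$ spanning trees can be packed fractionally into the network (Theorem~\ref{thm:power}). For pools with any number of tokens that choose matrix-valued fees, the threshold is the corresponding partition condition for hypergraphs (Theorem~\ref{thm:multi}).

\section{Related Work}
Optimal fees for one pool next to an external market are studied in \cite{EAC,CBMN}. Competition between pools is the subject of \cite{FW} and, recently, of Baggiani, Herdegen and S\'anchez-Betancourt \cite{BHS}, who derive an approximate equilibrium in dynamic fees. In both papers all pools trade the same two tokens. Routing through a network of CFMMs with given fees is a convex problem \cite{DEP,ACEB}, and our solution of it uses the usual dual prices.

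The work closest to our small-trade limit comes from outside decentralized finance. Correa, Lederman and Stier-Moses \cite{CLS} let producers with quadratic costs choose markups on a series-parallel network with one source and one sink. For these networks their game is our limit game. They find that an equilibrium exists exactly when the network is 3-edge-connected, and that it is unique. The best response \eqref{eq:br} is theirs in that case, and it is also the maximum power transfer theorem of circuit theory. We determine the condition for all networks. It is not an edge-connectivity condition: the complete graph on four vertices is 3-edge-connected and has no equilibrium in the limit game.

Games in linear schedules go back to the supply function equilibria of Klemperer and Meyer \cite{KM}, and the need for three competitors in a single market with inelastic demand is well known in that literature. Malamud and Rostek \cite{MR} study a monotone system of matrix equations for price impacts, similar to the one in Section~\ref{sec:multi}, with at least three traders on each exchange. Bizzarri \cite{Biz} treats linear schedules on input-output networks. Monotone iteration and potential functions are familiar tools for such games. In our networks, no pair of tokens needs to have more than one pool.

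We use the tree packing theorem of Tutte \cite{Tut} and Nash-Williams \cite{NW}. The determinant estimate in Section~\ref{sec:multi} adapts an argument of Bennett, Carbery, Christ and Tao \cite{BCCT} for Brascamp--Lieb inequalities. The best response in Section~\ref{sec:power} is found by the method of Mussa and Rosen \cite{MuR}. For related equilibria in a single pay-as-bid market, see \cite{Hol}.

\section{Model}
The network is a connected multigraph $G=(V,E)$ without loops. Its $n\ge2$ vertices are tokens and its edges are pools. Every pool is a separate player. As in \cite{FW}, the pools are balanced before each trade, and we ignore gas costs and revenue from arbitrage. We can then choose units so that every token has price $1$ and pool $e$ holds $A_e>0$ units of each of its tokens. With $R_e=1/A_e$, the constant product rule returns $x/(1+R_ex)$ for an input $x$.

Pool $e$ chooses an \emph{impact fee} $k_e\ge0$. Of an input $x$ it keeps the fraction $k_ex/(1+k_ex)$ and swaps the remainder $x'=x/(1+k_ex)$. Here $x$ is the total input since the pool was last balanced, so cutting a swap into consecutive pieces does not reduce the fee. The resulting trade function is
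\begin{equation*}
 r_e(x)=\frac{x'}{1+R_ex'}=\frac{x}{1+w_ex},\qquad w_e=R_e+k_e .
\end{equation*}
For small $x$, the slippage is about $R_ex^2$ and the fee about $k_ex^2$. We describe a strategy either by $k_e$ or by $w_e\in[R_e,\infty)$. Fees are not capped.

A \emph{trade} $(\sigma,\tau,t)$ exchanges $t>0$ units of token $\sigma$ for as much as possible of token $\tau\ne\sigma$. An \emph{order flow} is a probability distribution over trades. A trade is \emph{direct} for pool $e$ if $\sigma$ and $\tau$ are the endpoints of $e$. The order flow is \emph{admissible} if $\E[t]<\infty$ and, for every pool, direct trades have positive probability. The utility $u_e(w)$ of a pool is the expected fee it collects, valued at the prices before the trade.

\section{Optimal Trade}
The following family of networks will serve as a running example.

\begin{example}\label{ex}
There are $n\ge3$ tokens, and each pair of tokens has one pool with reserves $A=1/R$.
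\end{example}

\begin{definition}[Optimal Trade Problem]
Given $(\sigma,\tau,t)$, choose a direction and an input $x_e\ge0$ for each pool. Let $N_v$ be the amount of token $v$ received from the pools minus the amount sent to them. Maximize $N_\tau$ subject to $N_\sigma\ge-t$ and $N_v\ge0$ for $v\ne\sigma,\tau$.
\end{definition}

To solve this problem, regard pool $e$ as a resistor with resistance $w_e$ and conductance $a_e=1/w_e$. Let $L$ be the Laplacian, so that $(L\phi)_v=\sum_{e=uv}a_e(\phi_v-\phi_u)$. We need three standard facts \cite[Chapters 2 and 4]{LP}.

\begin{itemize}
\item \emph{Maximum principle.} A solution of $L\phi=\one_\tau-\one_\sigma$ is smallest at $\sigma$ and largest at $\tau$. The difference $\rho_w(\sigma,\tau)=\phi_\tau-\phi_\sigma$ is the effective resistance.
\item \emph{Dirichlet principle.} The number $1/\rho_w(\sigma,\tau)$ is the minimum of $\sum_{e=uv}a_e(h_u-h_v)^2$ over all $h:V\to[0,1]$ with $h_\sigma=0$ and $h_\tau=1$. Hence $\rho_w$ is nondecreasing and homogeneous of degree one in $w$, and deleting edges cannot decrease it.
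\item \emph{Kirchhoff's formula.} Let $T(a)=\sum_S\prod_{e\in S}a_e$, where $S$ ranges over the spanning trees, and draw a tree with probability proportional to its term. The edge $e=uv$ belongs to the tree with probability $\ell_e=a_e\,\partial\log T/\partial a_e=\rho_w(u,v)/w_e$.
\end{itemize}

If $e$ is not a bridge, let $Z_e=Z_e(w)$ be the effective resistance between its endpoints in $G-e$, and put $Y_e=R_e+Z_e$. Neither quantity depends on $w_e$, and $\ell_e=Z_e/(w_e+Z_e)$. For a partition $\cP$ of $V$, let $E(\cP)$ be the set of edges that join different parts. Every spanning tree contains at least $|\cP|-1$ of them, so
\begin{equation}\label{eq:cut}
 \sum_{e\in E(\cP)}\ell_e\ge|\cP|-1 .
\end{equation}

\begin{lemma}\label{lem:trade}
Let $z$ solve $Lz=t(\one_\tau-\one_\sigma)$ with $z_\sigma=1$. For a pool $e=uv$ with $z_u\le z_v$, let $i_e=(z_v-z_u)/w_e$ be its current. The unique optimal trade sends $i_e/z_u$ units of $u$ to the pool and receives $i_e/z_v$ units of $v$. In total, the trader obtains $t/(1+t\rho_w(\sigma,\tau))$.
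\end{lemma}

\begin{proof}
The maximum principle gives $z\ge1$. Value each token $v$ at $z_v^2$. The strictly concave function $z_v^2r_e(x)-z_u^2x$ is maximal when $1+w_ex=z_v/z_u$, which means $x=i_e/z_u$ and $r_e(x)=i_e/z_v$. A nonzero swap in the opposite direction has negative value. So the stated trade is the unique maximizer of $\sum_vz_v^2N_v$ among all choices of directions and inputs.

It has $N_v=(Lz)_v/z_v$ for all $v$. Thus it meets all constraints with equality and has $N_\tau=t/z_\tau$. Every feasible trade satisfies $z_\tau^2N_\tau-t\le\sum_vz_v^2N_v$, which proves optimality and uniqueness.
\end{proof}

The trader therefore loses the fraction
\begin{equation}\label{eq:loss}
 \frac{t\rho_w(\sigma,\tau)}{1+t\rho_w(\sigma,\tau)}
\end{equation}
to fees and slippage. In Example~\ref{ex}, if all pools choose the same $w$, then $\rho_w=2w/n$ and $Z_e=2w/(n-2)$.

\section{Optimal Fee Game}
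Fix a pool $e=uv$ that is not a bridge, the strategies of the other pools, and a trade. We drop the index $e$ where possible. Let $L_{-e}$ be the Laplacian of $G-e$, and let $z^0$ be the vector of Lemma~\ref{lem:trade} for $G-e$. Name the endpoints so that $D=z^0_v-z^0_u\ge0$.

Let $\psi$ solve $L_{-e}\psi=\one_v-\one_u$ with $\psi_\sigma=0$, and put $p=-\psi_u$. By the maximum principle, $0\le p\le Z$ and $\psi_v=Z-p$. The symmetry of $L_{-e}$ gives $D=t(\psi_\tau-\psi_\sigma)\le tZ$. Substituting into $Lz=t(\one_\tau-\one_\sigma)$ shows that
\begin{equation}\label{eq:current}
 z=z^0-i\psi,\qquad i=D\theta,\qquad \theta=\frac1{w_e+Z}=\frac1{k+Y}.
\end{equation}
The input of the pool is $x=i/z_u$. The part that is swapped is $x'=i/(z_u+ki)=i/(z_v-Ri)$. Hence
\begin{equation}\label{eq:x}
 x=\frac{i}{z^0_u+pi},\qquad x'=\frac{i}{z^0_v-(Y-p)i},
\end{equation}
and the fee is $x-x'=kxx'$. Both denominators are at least $z^0_u\ge1$ for $0\le\theta\le1/Y$. We also have
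\begin{equation}\label{eq:bounds}
 x\le i\le t,\qquad kx\le tZ,\qquad px\le1,\qquad kx'\le1 .
\end{equation}
For a direct trade, $u=\sigma$, $p=0$, $D=tZ$ and $x=tZ/(k+Y)$.

The parameter $\theta$ is the same for all trades. This allows us to average over any order flow.

\begin{lemma}\label{lem:concave}
Let the order flow be admissible and let $e$ not be a bridge. Then $u_e$ is strictly concave in $\theta$. The pool has a unique best response $b_e(w)\in(R_e,\infty)$, which is continuous in the strategies of the other pools. For $k>0$ we have $\theta\,\partial u_e/\partial\theta=\E[\Delta]$, where, with $g=1+kx$,
\begin{equation}\label{eq:delta}
 \Delta=x-x'-px^2-(Y-p)x'^2=xx'\Bigl(k-pg-\frac{Y-p}{g}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:x}, $x$ is concave in $i$, and $x'$ is strictly convex in $i$ because $Y-p\ge R>0$. So the fee is concave in $\theta\in[0,1/Y]$, and strictly concave if $D>0$. The latter holds for direct trades, so the expectation is strictly concave. It vanishes at both ends of the interval and therefore has a unique maximizer, which is interior.

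The fee lies in $[0,t]$ and is jointly continuous in $Y\theta\in[0,1]$ and the other strategies. (The names of the endpoints change only where $D=0$, and there the fee is zero.) By dominated convergence $u_e$ is jointly continuous too, so its unique maximizer is continuous.

Formula \eqref{eq:delta} follows by differentiating \eqref{eq:x} and using $x=gx'$. A concave function with values in $[0,t]$ has derivative $O(t)$ on each compact subset of the open interval, so we may differentiate under the expectation.
\end{proof}

\begin{theorem}\label{thm:exist}
For every admissible order flow, the game in impact fees has a pure Nash equilibrium if and only if $G$ has no bridge.
\end{theorem}

\begin{proof}
Suppose that $e$ is a bridge. A trade that crosses it has current $t$ in $e$, and the values of $z$ on the side of $\sigma$ do not depend on $k_e$. Other trades do not use $e$. So the input never depends on $k_e$, the utility is strictly increasing in $k_e$, and there is no best response.

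Now let $G$ have no bridge. We claim that there is an $M_0$ such that
\begin{equation}\label{eq:top}
 w_e=\max_f w_f\ge M_0\quad\Longrightarrow\quad b_e(w)<w_e .
\end{equation}
Otherwise, there are a pool $e$ and a sequence of profiles with $w_e=\max_fw_f\to\infty$ and $\E[\Delta]\le0$. A path in $G-e$ shows that $Z\le(n-1)w_e$, so $1+Y/k\le K$ for some constant $K$. By \eqref{eq:bounds}, every trade satisfies
\[
 k\Delta\ge kx(1-px)-1-Y/k\ge-K .
\]
Since $w_f\ge R_f$ for all $f$, the numbers $Z$ are bounded away from zero. Pass to a subsequence with $Z\to Z_\infty\in(0,\infty]$.

If $Z_\infty=\infty$, each direct trade has $k\Delta\ge tkZ/(k+Y)-K\to\infty$. If $Z_\infty<\infty$, then $kx\le tZ$ is bounded for each fixed trade. Hence $kYx^2\to0$ and
\[
 k\Delta=\frac{(kx)^2}{1+kx}+o(1).
\]
The lower limit is nonnegative for all trades. It is positive for direct trades, where $kx\to tZ_\infty$. In both cases Fatou's lemma gives $\liminf k\,\E[\Delta]>0$. This contradiction proves \eqref{eq:top}.

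Choose $M$ larger than $M_0$ and all $R_e$. By Brouwer's theorem, the map $w\mapsto(\min\{b_e(w),M\})_e$ has a fixed point in $\prod_e[R_e,M]$. By \eqref{eq:top}, none of its coordinates equals $M$. So $w_e=b_e(w)$ for all $e$.
\end{proof}

\section{Equilibrium Fees}
We now ask how high the equilibrium fees are when trades are small. For fixed $w$, pool $e$ collects $k_ei_e^2(1+O(t))$ from a trade of size $t$. For an admissible order flow with $\E[t^2]<\infty$, we accordingly define the \emph{small-trade game} by the utilities $k_e\E[i_e^2]$. We first solve this game and then return to the exact one.

A bridge again has no best response. By \eqref{eq:current}, any other pool has utility $\E[D^2]\,k_e/(k_e+Y_e)^2$, so its unique best response is
\begin{equation}\label{eq:br}
 k_e=Y_e=R_e+Z_e(w).
\end{equation}
This choice is optimal for each trade separately. Thus the order flow has no influence on the equilibria.

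In Example~\ref{ex}, a common strategy $w$ is answered by $2R+2w/(n-2)$. For $n\ge5$ the iteration converges, and the fee tends to $k=Rn/(n-4)$. For $n=4$ each round adds $2R$ and the fees grow without bound. The following quantity explains the difference.

\begin{definition}[Strength]
The \emph{strength} of a connected multigraph with at least two vertices is
\[
 \str(G)=\min_{|\cP|\ge2}\frac{|E(\cP)|}{|\cP|-1}.
\]
\end{definition}

The theorem of Tutte and Nash-Williams \cite{Tut,NW} states that, for a positive integer $N$, a multigraph has $N$ edge-disjoint spanning trees if and only if its strength is at least $N$. Applying it to each $G-e$ shows that $G$ is competitive if and only if $|E(\cP)|\ge2|\cP|-1$ whenever $|\cP|\ge2$, that is, if and only if $\str(G)>2$.

We solve \eqref{eq:br} with an extra parameter $\gamma$, which will be used in Section~\ref{sec:power}.

\begin{theorem}\label{thm:limit}
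Let $\gamma>1$ and let $G$ have no bridge. The system
\begin{equation}\label{eq:system}
 k_e=(\gamma-1)\bigl(R_e+Z_e(w)\bigr)\qquad(e\in E)
\end{equation}
has a solution $k\ge0$ if and only if $\str(G)>\gamma$. In that case the solution is unique, and iterating \eqref{eq:system} converges to it geometrically from every starting point.

In particular, the small-trade game has a pure equilibrium if and only if the network is competitive. This equilibrium $w^*$ is unique, does not depend on the order flow, and has $k^*_e>R_e$ for all $e$.
\end{theorem}

\begin{proof}
A solution has $w_e>(\gamma-1)Z_e$ and hence $\ell_e<1/\gamma$ for all $e$. By \eqref{eq:cut}, $|E(\cP)|>\gamma(|\cP|-1)$ whenever $|\cP|\ge2$.

Conversely, let $\str(G)>\gamma$. On the open box $\prod_e(0,A_e)$ of conductances, consider
\begin{equation*}
 \Psi(a)=\frac{\prod_e a_e(A_e-a_e)^{\gamma-1}}{T(a)^\gamma}.
\end{equation*}
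Write $\str(G)=N/N'$ with positive integers $N$ and $N'$. Replace each edge by $N'$ copies and apply the tree packing theorem. This gives $N$ spanning trees of $G$ that use each edge at most $N'$ times. Each of them contributes a term to $T(a)$. Since $a_e\le A_e$, it follows that $T(a)^N\ge\text{const}\cdot\prod_ea_e^{N'}$ with a positive constant. Therefore
\[
 0<\Psi(a)\le\text{const}\cdot\prod_e a_e^{1-\gamma/\str(G)}(A_e-a_e)^{\gamma-1}.
\]
So $\Psi$ tends to zero at the boundary of the box and has an interior maximum. There, Kirchhoff's formula gives
\begin{equation}\label{eq:stat}
 1-(\gamma-1)\frac{a_e}{A_e-a_e}=\gamma\ell_e .
\end{equation}
Insert $a_e/(A_e-a_e)=R_e/k_e$ and $\ell_e=Z_e/(w_e+Z_e)$, and subtract both sides from $\gamma$. The result is $(\gamma-1)w_e/k_e=\gamma w_e/(w_e+Z_e)$, which rearranges to \eqref{eq:system}.

Finally, let $\hat w$ be a solution. The iteration is $F(w)=\gamma R+(\gamma-1)Z(w)$, where $R=(R_e)_e$ and $Z=(Z_e)_e$. The map $F$ is monotone, and $F(\lambda\hat w)=\lambda\hat w-(\lambda-1)\gamma R$ for $\lambda>0$. Put $\eta=\min_e\gamma R_e/\hat w_e\in(0,1)$. If $\mu\hat w\le w\le\lambda\hat w$ with $0<\mu\le1\le\lambda$, then
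\[
 \bigl(1-(1-\eta)(1-\mu)\bigr)\hat w\le F(w)\le\bigl(1+(1-\eta)(\lambda-1)\bigr)\hat w .
\]
This proves convergence, and hence uniqueness. The statement about the game is the case $\gamma=2$.
\end{proof}

Fritsch and Wattenhofer found in numerical examples that larger pools charge more while smaller pools earn more per unit of capital. For $w^*$, both effects occur on every competitive network.

\begin{observation}
Consider two pools of different sizes for the same pair of tokens, and a trade that uses them. In the equilibrium of the small-trade game, the larger pool has the higher fee rate $k_ei_e$ and the smaller pool has the higher return $k_ei_e^2/A_e$.
\end{observation}

\begin{proof}
Let $\rho$ be the effective resistance of the pair and put $y_e=a_e/A_e$. For $\gamma=2$, equation \eqref{eq:stat} reads $1/y_e-1/(1-y_e)=2\rho A_e$. So $y_e<1/2$, and the larger pool has the smaller $y_e$. Both pools have the same value of $d=w_ei_e$. The fee rate is $(1-y_e)d$ and the return is $y_e(1-y_e)d^2$.
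\end{proof}

In the exact game, a bridgeless network has an equilibrium even if it is not competitive. There, the threshold determines what traders pay. Recall from \eqref{eq:loss} that this is governed by $\rho_w$.

\begin{theorem}\label{thm:threshold}
Let $G$ have no bridge. There are constants $c,C,\eps_0>0$ and a function $\omega$ with $\omega(\eps)\to\infty$ as $\eps\to0$, all depending only on $G$ and the reserves, with the following properties. Let $\eps\le\eps_0$, and consider the exact game with any admissible order flow whose trade sizes are at most $\eps$.
\begin{enumerate}
\item[(a)] There is a pure equilibrium with $\rho_w(\sigma,\tau)\le C$ for all pairs $\sigma,\tau$ that lie in a common subgraph of strength greater than $2$.
\item[(b)] For every other pair, $\rho_w(\sigma,\tau)\ge\omega(\eps)$ almost surely in every pure or mixed equilibrium.
\item[(c)] If $\sigma\neq\tau$ lie in no common subgraph of strength at least $2$, then $\rho_w(\sigma,\tau)\ge c/\eps$ almost surely in every pure or mixed equilibrium.
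\item[(d)] If $G$ is competitive, there is a pure equilibrium with $\max_e|w_e-w_e^*|\le C\eps$. Every pure equilibrium satisfies this bound or has $\max_ew_e\ge c/\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:bounds}, $1\le g\le1+\eps\min\{k,Y\}$. The term $pg+(Y-p)/g$ in \eqref{eq:delta} lies between $Y/g$ and $Yg$. As $\theta$ decreases with $k$, Lemma~\ref{lem:concave} shows that $u_e$ is strictly increasing in $k$ as long as $k+\eps k^2<Y$. It also shows that the best response satisfies
\begin{equation}\label{eq:sandwich}
 Y-\eps k^2\le k\le Y+\eps Y\min\{k,Y\}.
\end{equation}

\emph{Part (a).} For each subgraph $H$ of strength greater than $2$, let $w^H$ be the solution of \eqref{eq:br} on $H$. Call a pool \emph{covered} if it belongs to such a subgraph, and in that case let $\bar w_e=\min_{H\ni e}w^H_e$. Repeat the fixed point argument of Theorem~\ref{thm:exist}. Use the cap $2\bar w_e$ for covered pools, and for the others a cap $M$ larger than $M_0$, all $R_e$ and all $2\bar w_e$. By \eqref{eq:top}, no coordinate of the fixed point equals $M$.

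Let $e$ be covered and let $H$ attain $\bar w_e$. Then $w\le2w^H$ on $H$, so $Z_e(w)\le2(\bar w_e-2R_e)$. By \eqref{eq:sandwich},
\[
 b_e(w)\le R_e+Y_e+\eps Y_e^2\le2\bar w_e-2R_e+4\eps\bar w_e^2<2\bar w_e
\]
if $\eps_0$ is small. So no cap binds and the fixed point is an equilibrium. Each pair in (a) is joined by a path of covered pools, which bounds its effective resistance.

\emph{Parts (b) and (c).} Let $\Omega(\eps)$ be the set of profiles with $Y_e(w)\le k_e+\eps k_e^2$ for all $e$. This set does not depend on the order flow. Given a mixed equilibrium, let $\underline w_e=R_e+\underline k_e$ be the smallest point in the support of pool $e$. Then $\underline w\in\Omega(\eps)$. Indeed, otherwise some $k'>\underline k_e$ has $k'+\eps k'^2<Y_e(\underline w)$. Since $Y_e$ is monotone, $k'$ is then strictly better than each fee in $[\underline k_e,k')$ against all profiles in the support, although this interval has positive probability. As $\rho_w$ is monotone as well, it suffices to prove the two bounds on $\Omega(\eps)$.

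Suppose that one of them fails. Then there are a pair $\sigma,\tau$ of the respective kind and profiles $w^j\in\Omega(\eps_j)$ as follows. In case (b), $\eps_j\to0$ and $\rho_{w^j}(\sigma,\tau)$ is bounded. In case (c), $\eps_j\rho_{w^j}(\sigma,\tau)\to0$. Pass to a subsequence on which all $w^j_e$ and all $\eps_jw^j_e$ converge in $[0,\infty]$. Let $E'$ consist of the pools with $\lim w^j_e<\infty$ in case (b), and of those with $\lim\eps_jw^j_e=0$ in case (c). In both cases
\begin{equation}\label{eq:sep}
 w^j_e/w^j_f\to0\qquad(e\in E',\ f\notin E').
\end{equation}

Let $H$ be the component of $(V,E')$ that contains $\sigma$. It also contains $\tau$. Otherwise the Dirichlet principle would give $1/\rho_{w^j}(\sigma,\tau)\le\sum_{f\notin E'}1/w^j_f$, which is $o(1)$ in case (b) and $O(\eps_j)$ in case (c).

For an edge $e$ of $H$, let $\ell^H_e$ be its tree probability in $H$ with resistances $w^j$. Take the Dirichlet minimizer for the endpoints of $e$ in $H$ and extend it by zero to $V$. With \eqref{eq:sep}, this gives
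\[
 1+\frac{w^j_e}{Z_e(w^j)}=\frac1{\ell_e}\le\frac1{\ell^H_e}+\sum_{f\notin E'}\frac{w^j_e}{w^j_f}=\frac1{\ell^H_e}+o(1).
\]
Membership in $\Omega(\eps_j)$ implies
\[
 \frac{Z_e(w^j)}{w^j_e}\le1-\frac{2R_e}{w^j_e}+\eps_jw^j_e .
\]
Hence $\limsup\ell^H_e<1/2$ in case (b), and $\limsup\ell^H_e\le1/2$ in case (c). Applying \eqref{eq:cut} to $H$ yields $\str(H)>2$ and $\str(H)\ge2$, respectively. Both conclusions contradict the choice of the pair.

\emph{Part (d).} Let $w$ be a pure equilibrium and put $\Lambda=\max_e(w^*_e)^2/(2R_e)$. Suppose that $\lambda=\max_ew_e/w^*_e$ is greater than $1$ and is attained at $e$. Then $k_e,Y_e\le\lambda w^*_e$, and \eqref{eq:sandwich} gives
\[
 \lambda\bigl(2R_e+Z_e(w^*)\bigr)=w_e\le2R_e+\lambda Z_e(w^*)+\eps\lambda^2(w^*_e)^2 .
\]
Thus $\lambda-1\le\Lambda\eps\lambda^2$. If $\lambda\le2$, then $\lambda\le1+4\Lambda\eps$. If $\lambda>2$, then $\lambda\ge1/(2\Lambda\eps)$.

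Similarly, suppose that $\mu=\min_ew_e/w^*_e$ is less than $1$ and is attained at $e$. Then $\mu w^*_e\ge2R_e+\mu Z_e(w^*)-\eps(w^*_e)^2$, so $\mu\ge1-\Lambda\eps$. This proves the alternative. The equilibrium from (a) has $w\le2\bar w\le2w^*$ and is therefore of the first kind.
\end{proof}

For an illustration of (c), take eight tokens joined by the twelve edges of a cube, with arbitrary reserves. Any two tokens are connected by three disjoint routes. A subgraph on $j\ge2$ vertices with two edge-disjoint spanning trees needs $2j-2\le3j/2$, so $j\le4$, and the only such simple graph is the complete graph on four vertices. The cube does not contain it. Hence a trade of size $\eps$ between any two tokens loses at least the fraction $c/(1+c)$ in every equilibrium, however small $\eps$ is.

We do not know whether the second alternative in (d) can occur for arbitrarily small $\eps$. It cannot when there are only two tokens. Then $p=0$ for all trades, so best responses satisfy $k\le Y$, and the argument above gives $w\le w^*$.

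\section{Trade Size Distribution}\label{sec:power}
So far the pools could choose the level of their fee but not its shape. We now show that they have no reason to change the shape if trade sizes follow a power law, provided that the level is right. The tail exponent then determines the threshold.

We work in the small-trade model on a network without bridges. A pool with current $i\ge0$ causes slippage $R_ei^2$ and charges $\Phi_e(i)$, and the trader chooses the flow of value $t$ with the smallest total cost. For impact fees $\Phi_e(i)=k_ei^2$, this is the electrical flow used above.

The order flow is \emph{scale-free} with exponent $\alpha>1$ if trades $(\sigma,\tau,t)$ arrive with intensity $\nu_{\sigma\tau}t^{-\alpha-1}dt$ on $(0,\infty)$, where $\nu_{\sigma\tau}\ge0$ and every pool has direct trades. This is an idealization in which total revenue is infinite, so we compare schedules by the difference in revenue. A \emph{local deviation} from $k_ei^2$ is a continuous schedule $\Phi\ge0$ such that $\Phi(i)-k_ei^2$ is zero for small $i$ and constant for large $i$. In between it is arbitrary. Its \emph{gain} is the integral of the change in fees over all trades. The proof below shows that this integral is finite.

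\begin{theorem}\label{thm:power}
In the small-trade model on a network without bridges, let the order flow be scale-free with exponent $\alpha>1$. There is a profile of impact fees at which no pool has a local deviation with positive gain if and only if $\str(G)>\alpha/(\alpha-1)$. This profile is unique and does not depend on the weights $\nu_{\sigma\tau}$.
\end{theorem}

\begin{proof}
Put $\gamma=\alpha/(\alpha-1)$ and fix a pool $e$. If the trader sends $i$ through $e$, the cost in the other pools is a constant plus $Zi^2-2Di$, with $D$ as in \eqref{eq:current}. So the trader chooses an $i(D)\ge0$ that attains
\[
 S(D)=\max_{i\ge0}\bigl(2Di-Yi^2-\Phi(i)\bigr).
\]
The function $S$ is convex, with $S(0)=0$ and subgradient $2i(D)$. The fee paid is therefore
\[
 \Phi(i(D))=2D\,i(D)-Y i(D)^2-2\int_0^Di(y)\,dy .
\]
Without the deviation, the choice is $i_0(D)=D/(k+Y)$. Any optimal choice satisfies $i(D)\le2D/Y$, so $i=i_0$ for small $D$. Since $\Phi(i)-ki^2$ is bounded and eventually constant, $i=i_0$ also for large $D$. Hence the change in fees is bounded and vanishes near $D=0$.

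For each pair of tokens, $D$ is proportional to $t$. So the positive values of $D$ have intensity $\kappa D^{-\alpha-1}dD$ for some $\kappa>0$. The gain is thus finite, and by Fubini's theorem it equals
\[
 \kappa\int_0^\infty\bigl(h_D(i(D))-h_D(i_0(D))\bigr)D^{-\alpha-1}dD,\qquad h_D(i)=\frac{2Di}{\gamma}-Yi^2 .
\]
The strictly concave function $h_D$ is maximal at $D/(\gamma Y)$. If $k=(\gamma-1)Y$, this point is $i_0(D)$ and no deviation has positive gain.

If $k\ne(\gamma-1)Y$, take a smooth nonzero function $\chi\ge0$ with compact support in $(0,\infty)$. Let $\Phi(i)=ki^2+\delta\int_0^i\chi$, where $\delta$ has the sign of $(\gamma-1)Y-k$. For small $|\delta|$, this is a local deviation and the trader's problem remains strictly concave. Then $i-i_0=-\delta\chi(i)/(2k+2Y)$. For small $|\delta|$ this moves $i$ towards $D/(\gamma Y)$ without passing it, so the gain is positive.

The profiles in question are therefore the solutions of \eqref{eq:system}, and Theorem~\ref{thm:limit} applies.
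\end{proof}

For $\alpha=2$ we recover $w^*$. Heavier tails require denser networks. For instance, $\alpha=3/2$ requires strength greater than $3$. The theorem does not address equilibria in which pools use schedules of other shapes.

\section{Pools with More Tokens}\label{sec:multi}
Finally, let pool $e$ hold any set $S_e\subseteq V$ of at least two tokens, and assume that the resulting hypergraph is connected. Let $X$ be the space of vectors in $\R^V$ with sum zero, and let $X_e$ be the subspace supported on $S_e$. To first order, a swap with pool $e$ is a vector $x_e\in X_e$. For a smooth trade function with nondegenerate curvature, the slippage is $x_e^\top R_ex_e$ to second order, with $R_e$ positive definite on $X_e$. We take this quadratic approximation as the model and make no claim about finite trade sizes.

Pool $e$ chooses a positive semidefinite matrix $K_e$ on $X_e$ and charges $x_e^\top K_ex_e$. Put $W_e=R_e+K_e$. A trader with order $d\in X$ minimizes $\sum_ex_e^\top W_ex_e$ subject to $\sum_ex_e=d$. The order is random, and $\E[dd^\top]$ is finite and positive definite on $X$. Pools maximize their expected fees. For pools with two tokens, this is the small-trade game.

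Let $N_e(\cP)$ be the number of parts of $\cP$ that meet $S_e$. The condition $\str(G)>2$ generalizes to
\begin{equation}\label{eq:part}
 \sum_e\bigl(N_e(\cP)-1\bigr)>2\bigl(|\cP|-1\bigr)\qquad\text{whenever }|\cP|\ge2 .
\end{equation}
The equilibrium equations lead to a condition on all subspaces of $X$. We first show that only those given by partitions matter. Let $B_e:X\to X_e$ be the orthogonal projection, which restricts a vector to $S_e$ and subtracts its mean there.

\begin{lemma}\label{lem:sub}
Condition \eqref{eq:part} holds if and only if
\begin{equation}\label{eq:sub}
 \sum_e\dim B_eU>2\dim U\qquad\text{for all subspaces }\{0\}\ne U\subseteq X .
\end{equation}
\end{lemma}

\begin{proof}
The subspaces $U$ correspond to the spaces $\mathcal F=U\oplus\R\one$ of functions on $V$ that contain the constants. The difference between the two sides of \eqref{eq:sub} is
\[
 \delta(\mathcal F)=\sum_e\bigl(\dim\mathcal F|_{S_e}-1\bigr)-2(\dim\mathcal F-1).
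\]
If $\mathcal F$ consists of the functions that are constant on the parts of $\cP$, this is the difference between the two sides of \eqref{eq:part}. So \eqref{eq:sub} implies \eqref{eq:part}.

Suppose that \eqref{eq:sub} fails. Dimension is modular and the dimension of a linear image is submodular, so
\[
 \delta(\mathcal F_1+\mathcal F_2)+\delta(\mathcal F_1\cap\mathcal F_2)\le\delta(\mathcal F_1)+\delta(\mathcal F_2).
\]
Hence the sum of two minimizers of $\delta$ is a minimizer, and some minimizer $\mathcal F$ contains all others. Since $\delta(\R\one)=0$ and \eqref{eq:sub} fails, we have $\mathcal F\ne\R\one$ and $\delta(\mathcal F)\le0$.

Let $f\in\mathcal F$ be positive everywhere. The space $\mathcal F/f$ of pointwise quotients contains the constants and has the same value of $\delta$. So it is contained in $\mathcal F$, and it equals $\mathcal F$ by dimension. This means that $f\mathcal F=\mathcal F$. Every element of $\mathcal F$ becomes positive after adding a constant, so $\mathcal F$ is closed under multiplication. A subalgebra of $\R^V$ that contains $\one$ consists of the functions that are constant on the parts of some partition. This partition violates \eqref{eq:part}.
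\end{proof}

\begin{theorem}\label{thm:multi}
The quadratic game with matrix-valued fees has a pure Nash equilibrium if and only if \eqref{eq:part} holds. In that case the equilibrium is unique and independent of the order flow, and simultaneous best responses converge to it from every starting point.
\end{theorem}

\begin{proof}
Put $Q_e=W_e^{-1}$ and $L=\sum_eB_e^\top Q_eB_e$, and let $L_{-e}$ be the same sum without $e$. Suppose first that some $L_{-e}$ is singular on $X$, and let $y$ be a unit vector in its kernel. Then $y^\top x_e=y^\top d$ for every order, so pool $e$ earns arbitrarily much with a large multiple of the identity. There is no equilibrium, and \eqref{eq:sub} fails for $U=\R y$. So assume that all $L_{-e}$ are invertible.

\emph{Best responses.} Let $Z_e=B_eL_{-e}^{-1}B_e^\top$, $Y_e=R_e+Z_e$ and $D=B_eL_{-e}^{-1}d$. The trader minimizes $x_e^\top W_ex_e+(d-x_e)^\top L_{-e}^{-1}(d-x_e)$, which gives $(K_e+Y_e)x_e=D$. The fee is thus $x_e^\top D-x_e^\top Y_ex_e$. This expression is maximal exactly at $x_e=Y_e^{-1}D/2$. The choice $K_e=Y_e$ attains the maximum for every order. No other choice attains it almost surely, because $\E[DD^\top]$ is positive definite. Hence the equilibria are the solutions of
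\begin{equation}\label{eq:matrix}
 W_e=2R_e+Z_e(W)\qquad(e\in E).
\end{equation}
The map $Z_e$ is homogeneous of degree one and monotone in the semidefinite order. If a solution $\hat W$ exists, convergence and uniqueness follow as in Theorem~\ref{thm:limit}, with any $\eta\in(0,1)$ such that $\eta\hat W_e\preceq2R_e$ for all $e$. For existence we use the Woodbury identity
\begin{equation}\label{eq:wood}
 B_eL^{-1}B_e^\top=(W_e^{-1}+Z_e^{-1})^{-1}=W_e-W_e(W_e+Z_e)^{-1}W_e .
\end{equation}

\emph{Necessity.} A solution has $Z_e\prec W_e$, so $B_eL^{-1}B_e^\top\prec W_e/2$. The positive semidefinite matrices $M_e=L^{-1/2}B_e^\top Q_eB_eL^{-1/2}$ therefore have all eigenvalues below $1/2$. They sum to the identity. For $U\ne\{0\}$, let $\Pi$ be the orthogonal projection onto $L^{1/2}U$. Then $\Pi M_e\Pi$ has rank $\dim B_eU$, and
\[
 \dim U=\sum_e\tr(\Pi M_e\Pi)<\frac12\sum_e\dim B_eU .
\]
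By Lemma~\ref{lem:sub}, condition \eqref{eq:part} holds.

\emph{Sufficiency.} Assume \eqref{eq:part}, and hence \eqref{eq:sub}. On the bounded open set where $0\prec Q_e\prec R_e^{-1}$ for all $e$, consider
\[
 \Psi(Q)=\frac{\prod_e\det Q_e\,\det(R_e^{-1}-Q_e)}{(\det L)^2}.
\]
We claim that $\Psi$ tends to zero along every sequence that converges to a boundary point. This is clear if $L$ is invertible in the limit. Otherwise, let $\lambda_1\le\dots\le\lambda_{n-1}$ be the eigenvalues of $L$ along the sequence. They are bounded and $\lambda_1\to0$. It suffices to consider subsequences on which corresponding orthonormal eigenbases converge, say to $y_1,\dots,y_{n-1}$.

Let $I_e$ be the set of indices $j$ for which $B_ey_j$ is not in the span of $B_ey_1,\dots,B_ey_{j-1}$. The vectors $B_ey_j$ with $j\in I_e$ form a basis of $X_e$. So the projections of the corresponding eigenvectors along the sequence eventually have a Gram determinant bounded away from zero. Hadamard's inequality and $B_e^\top Q_eB_e\preceq L$ now give
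\[
 \det Q_e\le\text{const}\cdot\prod_{j\in I_e}\lambda_j .
\]
Let $m_j$ be the number of pools with $j\in I_e$, and put $s_j=\sum_{l\le j}(m_l-2)$. Condition \eqref{eq:sub} for the span of $y_1,\dots,y_j$ says that $s_j\ge1$. Therefore
\[
 \Psi\le\text{const}\cdot\prod_j\lambda_j^{m_j-2}
 =\text{const}\cdot\lambda_{n-1}^{s_{n-1}}\prod_{j<n-1}\Bigl(\frac{\lambda_j}{\lambda_{j+1}}\Bigr)^{s_j}
 \le\text{const}\cdot\lambda_{n-1}^{s_{n-1}-1}\lambda_1\to0 .
\]

So $\Psi$ has an interior maximum. There, the gradient of $\log\Psi$ vanishes:
\[
 W_e-(R_e^{-1}-Q_e)^{-1}=2B_eL^{-1}B_e^\top .
\]
We have $(R_e^{-1}-Q_e)^{-1}=W_eK_e^{-1}W_e-W_e$. Together with \eqref{eq:wood}, this turns the equation into $2K_e=W_e+Z_e$, which is \eqref{eq:matrix}.
\end{proof}

\section{Conclusion}
With price impact fees, the fee game has a pure equilibrium on every bridgeless network under any admissible order flow. For small trades, the cost of a swap can stay within a constant factor of its fee-free slippage exactly when the two tokens lie in a subnetwork of strength greater than two. Whether this holds depends on where independently operated pools exist, and not on how large they are. In particular, a competitive network on $n$ tokens needs at least $2n-1$ two-token pools, about twice as many as are needed to connect the tokens.

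Like the model of \cite{FW}, ours has fixed liquidity and traders who always trade. An outside venue would limit the race to the top, and arbitrage and gas costs would affect the level of the fees. We leave open how these effects change the threshold, whether a competitive network can have additional equilibria with high fees, and what happens on networks with percentage fees.

\begin{thebibliography}{99}
\small
\bibitem{ACEB} G.~Angeris, T.~Chitra, A.~Evans and S.~Boyd. Optimal routing for constant function market makers. \emph{ACM Conference on Economics and Computation}, 2022.
\bibitem{BHS} L.~Baggiani, M.~Herdegen and L.~S\'anchez-Betancourt. Competition between DEXs through dynamic fees. arXiv:2603.09669, 2026.
\bibitem{BCCT} J.~Bennett, A.~Carbery, M.~Christ and T.~Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geometric and Functional Analysis} 17, 2008.
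\bibitem{Biz} M.~Bizzarri. Multilateral market power in input-output networks. arXiv:2603.21932, 2026.
\bibitem{CBMN} S.~Campbell, P.~Bergault, J.~Milionis and M.~Nutz. Optimal fees for liquidity provision in automated market makers. arXiv:2508.08152, 2025.
\bibitem{CLS} J.~R.~Correa, R.~Lederman and N.~E.~Stier-Moses. Sensitivity analysis of markup equilibria in complementary markets. \emph{Operations Research Letters} 42:173--179, 2014.
\bibitem{DEP} V.~Danos, H.~El Khalloufi and J.~Prat. Global order routing on exchange networks. \emph{Financial Cryptography and Data Security Workshops}, 2021.
\bibitem{EAC} A.~Evans, G.~Angeris and T.~Chitra. Optimal fees for geometric mean market makers. arXiv:2104.00446, 2021.
\bibitem{FW} R.~Fritsch and R.~Wattenhofer. A note on optimal fees for constant function market makers. arXiv:2105.13510, 2021.
\bibitem{Hol} P.~Holmberg. Supply function equilibria of pay-as-bid auctions. \emph{Journal of Regulatory Economics} 36, 2009.
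\bibitem{KM} P.~D.~Klemperer and M.~A.~Meyer. Supply function equilibria in oligopoly under uncertainty. \emph{Econometrica} 57, 1989.
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{MR} S.~Malamud and M.~Rostek. Decentralized exchange. \emph{American Economic Review} 107, 2017.
\bibitem{MuR} M.~Mussa and S.~Rosen. Monopoly and product quality. \emph{Journal of Economic Theory} 18, 1978.
\bibitem{NW} C.~St.~J.~A.~Nash-Williams. Edge-disjoint spanning trees of finite graphs. \emph{Journal of the London Mathematical Society} 36, 1961.
\bibitem{Tut} W.~T.~Tutte. On the problem of decomposing a graph into $n$ connected factors. \emph{Journal of the London Mathematical Society} 36, 1961.
\end{thebibliography}

\end{document}
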